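# The $h^3$ barrier for re-discretized two-grid methods for control-constrained elliptic optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Liu analyzed collective Jacobi relaxation (CJR) and mass-based Braess–Sarazin relaxation (BSR) for unconstrained elliptic optimal control, and applied both to the semi-smooth Newton systems of constrained problems. We study how far their robustness in the regularization parameter $\alpha$ extends to these systems. We consider two-grid methods on the unit square with CJR or exact BSR, and with the coarsening factor, the number of smoothing steps and the damping parameter in $(0,1)$ fixed. If the active set is coarsened by full weighting and $\alpha\ge Ch^3$, then for every active set the convergence factor exceeds that of two Poisson iterations by at most $o(1)$ as the mesh size $h$ tends to zero. The exponent 3 is optimal among all diagonal coarse patterns with entries in $[0,1]$. For fixed $a>0$ and $h^{4-a}\le\alpha\le h^3$, a single line of inactive nodes forces a factor of at least $1-C\alpha/h^3-o(1)$. Galerkin coarsening of the active-set block extends uniform convergence to $\alpha\ge Ch^4$. On periodic grids we prove that it also fails when $\alpha/h^4\to0$.

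## 1. Introduction

Control constraints and sparsity terms make the optimality system of an elliptic control problem non-smooth. With $\Omega=(0,1)^2$, the model problem [12] is

$$\min_{u_0\le u\le u_1}\ \tfrac12\|y-g\|_{L^2}^2+\tfrac\alpha2\|u\|_{L^2}^2+\beta\|u\|_{L^1},\qquad -\Delta y=f+u\ \text{ in }\Omega,\quad y=0\ \text{ on }\partial\Omega, \tag{1.1}$$

where $\alpha>0$, $\beta\ge0$ and $u_0<0<u_1$. Each step of the semi-smooth Newton (SSN) method solves a linear system containing a 0–1 pattern, which marks the inactive nodes. One would like a multigrid rate that is independent of $h$, $\alpha$ and this pattern.

Without constraints, a two-grid local Fourier analysis (LFA) was given in [3], and convergence robust in $\alpha$ was proved in [4, 11, 13]. With constraints, a nonlinear multigrid scheme was proposed in [2]. In [7], multigrid was applied to the active-set systems under a condition of the form $\alpha>ch^4$. In [5, 6], two-grid preconditioners were analyzed for the reduced Hessian on the inactive set, and the choice of the coarse inactive set was shown to matter. The estimate in [6] requires $\alpha$ to dominate both $h$ and the area by which the fine and coarse sets differ.

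Our starting point is the work of He and Liu [8]. For coarsening by two, three and four, they bounded the LFA smoothing factors of CJR and BSR for all $\alpha$ and $h$. On this basis, and from experiments, they expect similar robustness for the SSN systems. LFA does not cover a general pattern, and we know of no earlier two-grid estimate for these schemes that does.

We show that the coarse grid imposes a restriction which the smoothing factor does not detect. For CJR and exact BSR with fixed parameters, we prove the following.

- The two-grid method converges uniformly for all patterns, even with one smoothing step, if $\alpha\ge Ch^3$ with full weighting of the pattern, or if $\alpha\ge Ch^4$ with Galerkin coarsening (Theorem 4.2).
- No diagonal coarse pattern with entries in $[0,1]$ improves the order $h^3$, even if it is chosen with full knowledge of the problem (Theorem 4.3).
- Uniform convergence fails along every sequence with $h\to0$ and $\alpha=o(h^3)$ for full weighting. On periodic grids, it fails for Galerkin coarsening when $\alpha=o(h^4)$ (Theorem 4.5).

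The cause is a form of locking, in the sense familiar from finite elements [1]. Eliminating the state leaves a plate equation with stiff springs at the inactive nodes. A line of springs is a hinge about which the plate rotates freely. If this line lies between two coarse grid lines, a diagonal coarse pattern must either misplace the hinge or resist the rotation. Such lines arise as switching sets of bang-bang controls.

Section 2 defines the method. Section 3 reduces its convergence factor to a symmetric eigenvalue problem, and Section 4 proves the three theorems. Examples and conclusions follow in Sections 5 and 6. Appendix A contains the transfer estimates.

## 2. The Newton system and the two-grid method

### 2.1. The Jacobian system

Let $h=1/N$. We use the five-point discretization of [8], multiply the state equation by $h^2$, and divide the adjoint state $p$ by $h^2$. The Jacobian, acting on $v=(y,p)$, becomes

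$$A=\begin{bmatrix}L&-V\\ I&L\end{bmatrix},\qquad V=\kappa\mathfrak D,\qquad \kappa=\frac{h^4}{\alpha}.$$

Here $L=-h^2\Delta_h$, so $0<L\le 8I$, and $\mathfrak D$ is a diagonal 0–1 matrix, called the *pattern*. Nodes have integer coordinates $(i,j)$. Boundary conditions are Dirichlet except in Theorem 4.5(ii).

The relaxation error operator is $S=I-\omega B^{-1}A$, where

$$B=\begin{bmatrix}4I&-V\\ I&4I\end{bmatrix}\ \text{(CJR)},\qquad B=\begin{bmatrix}Q^{-1}&-V\\ I&L\end{bmatrix}\ \text{(BSR)}.$$

For BSR, $Q$ is the mass stencil with symbol $(2+\cos\theta_1)(2+\cos\theta_2)/9$. For CJR we put $Q=I/4$. In both cases $Q$ commutes with $L$, $I/9\le Q\le I$, and $QL\le2I$.

### 2.2. The two-grid operator

Let $q\ge2$ divide $N$, with $N\ge4q$, and put $H=qh$ and $L_H=-h^2\Delta_H$. The fine inner product is the sum over nodes, and the coarse one is $q^2$ times that sum. Bilinear interpolation $P$ and full weighting restriction $R$ are then adjoint. The two-grid error operator is

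$$E=(I-PA_H^{-1}RA)S^\nu,\qquad A_H=\begin{bmatrix}L_H&-W\\ I&L_H\end{bmatrix},\qquad 0\le W=W^*\le\kappa I.$$

Its spectral radius $\rho(E)$ is unchanged if some of the $\nu$ steps are used for post-smoothing.

In [8] the coarse operator is re-discretized, but the coarse pattern is not specified. We consider three classes.

- A *re-discretization* is any diagonal $W$ with entries in $[0,\kappa]$.
- *Full weighting* is the re-discretization whose diagonal is $R$ applied to the diagonal of $V$.
- *Galerkin coarsening* is $W=RVP$, with the other blocks of $A_H$ unchanged.

By Jensen's inequality, full weighting satisfies $W\ge RVP$.

Throughout, $q$, $\nu\ge1$ and $\omega\in(0,1)$ are fixed, and the positive constants $c,C$ depend only on them. This covers the damping parameters of [8] for BSR, and for CJR when $\alpha\ge h^4/96$. All results hold for both schemes. We write $O(t)$ for a term of norm at most $Ct$.

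**Lemma 2.1.** *Let $J$ be injection onto the coarse grid, and put*

$$Z=RL^{-1}-L_H^{-1}R,\qquad G=L^{-1}-PL_H^{-1}R=(I-PR)L^{-1}+PZ.$$

*Then $\|P\|\le1$ and $0\le G\le L^{-1}$. The operators*

$$Z,\quad G,\quad (I-PR)L^{-1},\quad (R-J)L^{-1},\quad (I-RP)L_H^{-1},\quad LPL_H^{-1},\quad L_HRL^{-1}$$

*have norm at most $C$.*

These standard estimates are proved in Appendix A.

Let $E_0$ be the operator $E$ for $V=W=0$, and let $\rho_0=\rho(E_0)$. Put $S_1=I-\omega QL$, with $S_2=S_1$ for CJR and $S_2=(1-\omega)I$ for BSR. Then $E_0$ is block triangular, and its diagonal blocks are the Poisson two-grid operators $GLS_j^\nu$. Hence

$$\rho_0=\max\{\|Y_1\|,\|Y_2\|\},\qquad Y_j=G^{1/2}S_j^\nu LG^{1/2}=Y_j^*.$$

**Lemma 2.2.** *We have $c\le\rho_0\le1-c$.*

*Proof.* The bounds on $Q$ give $|S_j|\le I-cL$. For a unit vector $e$, put $x=G^{1/2}e$ and $\mu=(Lx,x)$. Lemma 2.1 gives $\mu\le1$ and $\mu\le C\|Lx\|$. Thus $|(Y_je,e)|\le\mu-c\mu^2$, which is bounded away from 1.

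For the lower bound, $R$ annihilates each mode $\sin(\pi i/q)\sin(\pi kj/N)$, so $GL$ fixes it. For BSR its $S_2$-eigenvalue is $1-\omega$. For CJR the eigenvalues at $k=1$ and $k=N-1$ differ by at least $\omega/2$, so one has modulus at least $\omega/4$. ∎

## 3. Two-grid analysis of collective Jacobi and Braess–Sarazin relaxation

### 3.1. A reduced operator

Put $U=PWR$, so $0\le U\le\kappa I$, and define the plate operators

$$\mathcal A=L^2+V,\qquad \mathcal B=L^2+U,\qquad \mathcal A_H=L_H^2+W.$$

Their energy norms are $\|\cdot\|_{\mathcal A}$, $\|\cdot\|_{\mathcal B}$ and $\|\cdot\|_H$. Let $\Lambda$ be the least number $\ge1$ with $\mathcal A\le\Lambda\mathcal B$. We will compare $E$ with

$$F=K\Sigma^\nu,\qquad K=I-\mathcal B^{-1}\mathcal A,\qquad \Sigma=\begin{cases}I&\text{(CJR)},\\ I-\omega(Q^{-1}L+\mathcal A)^{-1}\mathcal A&\text{(BSR)}.\end{cases}$$

Both $K$ and $\Sigma$ are $\mathcal A$-self-adjoint, and the spectrum of $\Sigma$ lies in $[1-\omega,1]$. Hence $F$ is self-adjoint for $(\Sigma^\nu\cdot,\cdot)_{\mathcal A}$. The associated norm $\|\cdot\|_\Sigma$ is uniformly equivalent to $\|\cdot\|_{\mathcal A}$. Define

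$$\xi=\rho(F)=\max_{e\ne0}\frac{|(Ke,e)_{\mathcal A}|}{(\Sigma^{-\nu}e,e)_{\mathcal A}}.$$

It follows that

$$(1-\omega)^\nu(\Lambda-1)\le\xi\le\|K\|_{\mathcal A}\le\Lambda. \tag{3.1}$$

For $e=\mathcal A^{-1}\ell$ we have $((I-\Sigma)e,e)_{\mathcal A}\le(L^{-1}\ell,\ell)$. Since $\Sigma^{-\nu}\le I+C(I-\Sigma)$, every $\ell\ne0$ satisfies

$$\xi\ge\frac{(\mathcal A^{-1}\ell,\ell)-(\mathcal B^{-1}\ell,\ell)}{(\mathcal A^{-1}\ell,\ell)+C(L^{-1}\ell,\ell)}. \tag{3.2}$$

For an error $v=(y,p)$ put $z=y+Lp$. Let $\hat z=z$ for CJR and $\hat z=L^{-1}z$ for BSR. We use the Hilbert norm

$$M(v)=\big(\|p\|_{\mathcal A}^2+\|\hat z\|^2\big)^{1/2},$$

which also controls $\|y\|$. With $\varepsilon=\kappa^{1/2}$, we further define the weak norm

$$|x|_*=\min\{\varepsilon\|b\|+\|e\|_{\mathcal A}:\ x=b+e\}.$$

Since $K=\mathcal B^{-1}(U-V)$, we have $\|Kb\|_{\mathcal A}\le\Lambda^{1/2}\|U^{1/2}b\|+\Lambda\|V^{1/2}b\|$. Therefore

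$$\|Kx\|_{\mathcal A}\le2\Lambda|x|_*. \tag{3.3}$$

### 3.2. The relaxation step

**Lemma 3.1.** *Let $(y^+,p^+)=Sv$ and $M=M(v)$. For every $\kappa$ we have $M(Sv)\le CM$. If $\kappa\le1$, then*

$$y^+=S_1y+O(\varepsilon M),\qquad Lp^+=S_2Lp+O(\|y\|+\varepsilon M),\qquad |p^+-\Sigma p|_*\le C\varepsilon M,$$

*and $|\Sigma x|_*\le C|x|_*$ for all $x$.*

*Proof.* Let $(\delta y,\delta p)=B^{-1}Av$. Eliminating $\delta y$ gives

$$\begin{aligned}(16I+V)\delta p&=\mathcal Ap+(4I-L)z,&\delta y&=z-4\delta p&&\text{(CJR)},\\ (Q^{-1}L+V)\delta p&=\mathcal Ap+(Q^{-1}-L)z,&\delta y&=z-L\delta p&&\text{(BSR)}.\end{aligned} \tag{3.4}$$

Both matrices on the left dominate $\mathcal A/4$. Testing with $\delta p$ gives $\|\delta p\|_{\mathcal A}\le CM$, and for CJR also $\|\delta p\|\le CM$. The new value of $z$ is $(1-\omega)z+\omega(4I-L)\delta p$ for CJR and $(1-\omega)z$ for BSR. This proves $M(Sv)\le CM$.

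The first block row gives
$$\delta y=QLy-QV(p-\delta p)=QLy+O(\varepsilon M).$$
This is the formula for $y^+$. Substituting it in the second row gives the formula for $Lp^+$. For CJR the remaining claims follow from $\Sigma=I$ and $\|\delta p\|\le CM$.

For BSR put $\mathcal C=Q^{-1}L+\mathcal A$. For any $b$ we have $\|\mathcal C^{-1}Vb\|_{\mathcal A}\le\varepsilon\|b\|$. With $b_1=(Q^{-1}+L)^{-1}b$ we have $\mathcal C^{-1}Lb=b_1-\mathcal C^{-1}Vb_1$, and hence

$$|\mathcal C^{-1}Lb|_*\le2\varepsilon\|b\|.$$

These two bounds give $|\Sigma b|_*\le C\varepsilon\|b\|$. Since $\|\Sigma\|_{\mathcal A}\le1$, the operator $\Sigma$ is bounded in the weak norm. Finally, (3.4) can be written as

$$\mathcal C\,\delta p=\mathcal Ap+L\big[(Q^{-1}-L)\hat z+L\delta p\big].$$

The bracket is $O(M)$, so $|\delta p-\mathcal C^{-1}\mathcal Ap|_*\le C\varepsilon M$. ∎

### 3.3. The coarse-grid correction

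Let $(\eta,w)=A_H^{-1}RAv$ and $(y',p')=(y-P\eta,\,p-Pw)$. Using $L_HR-RL=L_HZL$, we obtain for every $\kappa$

$$\eta=Rz-L_Hw,\qquad \mathcal A_Hw=R\mathcal Ap+L_HZLz,\qquad L^{-1}z'=L^{-1}(I-PR)z+Z^*L_Hw. \tag{3.5}$$

**Lemma 3.2.** *Let $\kappa\le1$ and $M=M(v)$. Put $k=Kp$, $m=p-k$ and $\sigma=w-L_H^{-1}RLm$. Then*

$$\|m\|_{\mathcal B}\le\Lambda^{1/2}\|p\|_{\mathcal A},\qquad \|L^2k\|\le2\varepsilon\Lambda^{1/2}\|p\|_{\mathcal A}, \tag{3.6}$$

$$\|\sigma\|_H\le C(\|Ly\|+\varepsilon\Lambda^{1/2}M),\qquad \|P\sigma\|_{\mathcal A}\le C\Lambda^{1/2}\|\sigma\|_H. \tag{3.7}$$

*The corrected error satisfies*

$$\begin{aligned}Ly'&=LGLy+O(\varepsilon\Lambda^{1/2}M),&\|y'\|&\le C(\|Ly\|+\|Lk\|+\|\sigma\|_H),\\ p'&=k+GLm-P\sigma,&\|\hat z'\|&\le C(\|z\|+\|Lm\|+\|\sigma\|_H).\end{aligned} \tag{3.8}$$

*Proof.* We have $\mathcal Bm=\mathcal Ap$, or equivalently $L^2k=Um-Vp$. This gives (3.6). Substituting $w=Rm-ZLm+\sigma$ in the coarse equations yields

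$$\eta=R(y+Lk)-L_H\sigma,\qquad \mathcal A_H\sigma=L_HZ(Ly+L^2k)-(I-RP)WRm+WZLm. \tag{3.9}$$

Test the second equation with $\sigma$, and use Lemma 2.1 and $\|WRm\|\le\varepsilon\|m\|_{\mathcal B}$. This gives the first bound in (3.7). The second follows from

$$\|P\sigma\|_{\mathcal B}^2=\|LP\sigma\|^2+\|W^{1/2}RP\sigma\|^2\le C\|\sigma\|_H^2.$$

By (3.9),
$$y'=(I-PR)y-PRLk+PL_H\sigma,$$
which bounds $\|y'\|$. Since $\|W\sigma\|\le\varepsilon\|\sigma\|_H$, equation (3.9) also gives
$$L_H^2\sigma=L_HZLy+O(\varepsilon\Lambda^{1/2}M).$$
Apply the bounded operator $LPL_H^{-1}$ to this identity, and note that $\|LPRLk\|\le C\|L^2k\|$. We obtain

$$Ly'=L\big[(I-PR)L^{-1}+PZ\big]Ly+O(\varepsilon\Lambda^{1/2}M),$$

and the bracket is $G$. The formula for $p'$ follows from the definition of $\sigma$, and the bound on $\hat z'$ follows from (3.5). ∎

### 3.4. The convergence factor

Since $E$ is not normal, an approximate eigenvector does not by itself bound $\rho(E)$ from below. We use a form of Kahan's estimate for nearly Hermitian matrices [9, 10].

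**Lemma 3.3.** *An operator $X$ on an $n$-dimensional Hilbert space satisfies*
$$\rho(X)\ge\|X\|-\lceil\log_2n\rceil\,\|X-X^*\|.$$

*Proof.* In a Schur basis, $X$ and $X-X^*$ have the same strictly upper triangular part. Repeated bisection of the index set splits this part into $\lceil\log_2n\rceil$ matrices. Each consists of submatrices of $X-X^*$ with disjoint rows and columns, so each has norm at most $\|X-X^*\|$. ∎

**Theorem 3.4.** *Let $\kappa\le1$. For every pattern and every $0\le W\le\kappa I$,*

$$\rho(E)\le\max\{\rho_0,\xi\}+C\Lambda^C\kappa^{1/14}, \tag{3.10}$$

$$\rho(E)\ge\xi-C\Lambda^C\kappa^{1/14}\log N, \tag{3.11}$$

$$\rho(E)\ge\xi-C(\Lambda^{1/2}+\kappa^{1/2}\Lambda)\log N. \tag{3.12}$$

We will use (3.11) when $\Lambda$ is moderate and (3.12) when it is large. The idea of the proof is that $E$ acts almost triangularly on a suitable list of quantities, with self-adjoint diagonal blocks.

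*Proof.* Here $\lesssim$ allows a factor $C\Lambda^C$. Define linear maps $\iota_j$ and self-adjoint operators $\mathcal H_j$ by the following table. The third component carries the norm $\|\cdot\|_\Sigma$.

| $j$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $\iota_jv$ | $G^{1/2}S_1^\nu Ly$ | $Ly$ | $Fp$ | $(y,V^{1/2}p)$ | $G^{1/2}S_2^\nu Lp$ | $Lp$ | $\hat z$ |
| $\mathcal H_j$ | $Y_1$ | $0$ | $F$ | $0$ | $Y_2$ | $0$ | $0$ |

Put $n_j=\|\iota_jv\|$ and $M=M(v)$, so that $M\lesssim\sum_jn_j\lesssim M$. We claim that

$$\|\iota_jEv-\mathcal H_j\iota_jv\|\lesssim\sum_{i<j}n_i+\varepsilon M. \tag{3.13}$$

Apply Lemma 3.1 $\nu$ times, and then apply Lemma 3.2 to $S^\nu v$. Let $k,m,\sigma$ be the resulting quantities, and write $Ev=(y',p')$. By (3.3) and (3.7),

$$\|k-Fp\|_{\mathcal A}\le C\Lambda\varepsilon M,\qquad \|\sigma\|_H+\|P\sigma\|_{\mathcal A}\lesssim n_2+\varepsilon M. \tag{3.14}$$

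We check (3.13) using (3.8).

- For $j=1,2$, we have $\|Ly'-LG^{1/2}\iota_1v\|\lesssim\varepsilon M$.
- For $j=3$, we have $Fp'=Fk+FGLm-FP\sigma$. The middle term is $\lesssim|GLm|_*\lesssim\varepsilon M$, and (3.14) handles the others.
- For $j=4$, we have $\|V^{1/2}GLm\|\lesssim\varepsilon M$. Hence $\|y'\|+\|V^{1/2}p'\|\lesssim n_2+n_3+\varepsilon M$.
- For $j=5,6$, Lemma 3.1 gives $\|Lm-S_2^\nu Lp\|\lesssim n_3+n_4+\varepsilon M$. Hence $\|Lp'-LG^{1/2}\iota_5v\|\lesssim n_2+n_3+n_4+\varepsilon M$.
- For $j=7$, we have $\|\hat z'\|\lesssim n_2+n_3+n_4+n_6+\varepsilon M$.

Let $\tau=\varepsilon^{1/7}$, $\iota v=(\tau^{j-1}\iota_jv)_{j=1}^7$ and $\mathcal H=\bigoplus_j\mathcal H_j$. Then (3.13) gives

$$\|\iota Ev-\mathcal H\iota v\|\lesssim\tau\|\iota v\|.$$

Since $\|\mathcal H\|=\max\{\rho_0,\xi\}$, this proves (3.10). It also shows that $\|E-E^*\|_\tau\lesssim\tau$ in the Hilbert norm $\|v\|_\tau=\|\iota v\|$.

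For (3.11) we may assume $\xi\ge\tau$. Choose $e$ with $Fe=\pm\xi e$ and $\|e\|_\Sigma=1$, and put $v=(-Le,e)$. Then $z=0$ and $M(v)\le C$. As $e=\pm K\Sigma^\nu e/\xi$, (3.6) gives $n_1+n_2\lesssim\varepsilon/\xi\le\tau^6$. Therefore

$$\|\iota v\|\le\tau^2(\xi+C\Lambda^C\tau),\qquad \|\mathcal H\iota v\|\ge\tau^2\xi^2.$$

It follows that $\|E\|_\tau\ge\xi-C\Lambda^C\tau$, and Lemma 3.3 gives (3.11).

Finally, (3.6)–(3.8) and the first bound in (3.14) give

$$\|p'-Fp\|_\Sigma+\|\hat z'\|\le C(\Lambda^{1/2}+\varepsilon\Lambda)M.$$

In the coordinates $(p,\hat z)$, the operator $E$ is thus within $C(\Lambda^{1/2}+\varepsilon\Lambda)$ of the self-adjoint operator $F\oplus0$. Lemma 3.3 gives (3.12). ∎

When $V=W=0$, we have $F=0$ and $\Lambda=1$, and (3.13) holds with $\varepsilon=0$. Taking $\tau$ to be a small constant and using Lemma 2.2, we obtain

$$M_0(E_0^nv)\le C(1-c)^nM_0(v), \tag{3.15}$$

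where $M_0$ is the norm $M$ for $V=0$.

## 4. Thresholds for the regularization parameter

### 4.1. Convergence for all active sets

The exponent 3 comes from a one-dimensional inequality with arbitrary bounded weights.

**Lemma 4.1.** *Let $f_0,\dots,f_n$ be real with $f_0=f_n=0$. Put $d_i=f_{i+1}-f_i$, and let $0\le w_i\le\kappa$. For every $r>0$,*

$$\sum_iw_id_i^2\le r^{-2}\sum_iw_i(f_i^2+f_{i+1}^2)+4\kappa rn\sum_{i=1}^{n-1}(d_i-d_{i-1})^2.$$

*Proof.* The first term covers the indices with $\max\{|f_i|,|f_{i+1}|\}>r|d_i|$.

Consider a maximal run of indices on which $d_i$ has one strict sign, and let $\mu$ be the largest $|d_i|$ in it. For the uncovered indices of this run, $f_i$ and $f_{i+1}$ lie in $[-r\mu,r\mu]$. By monotonicity their values $|d_i|$ sum to at most $2r\mu$, so they contribute at most $2\kappa r\mu^2$.

Since $\sum_id_i=0$, the run has a neighboring index where $d_i$ is zero or has the other sign. Hence $\mu^2\le n\sum(d_i-d_{i-1})^2$, summed over consecutive pairs in the run together with that neighbor. Each pair is used for at most two runs. ∎

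**Theorem 4.2.** *There is a constant $C_0$ with the following property. Suppose that $W$ is given by full weighting and $\alpha\ge C_0h^3$, or by Galerkin coarsening and $\alpha\ge C_0h^4$. Then for every pattern*

$$\rho(E)\le\rho_0+C(h^4/\alpha)^{1/14}\le1-c.$$

*Proof.* By Lemma 2.1, $\|V^{1/2}(I-PR)p\|\le C\varepsilon\|Lp\|$. With $\phi=Rp$, this gives

$$\big|\|V^{1/2}P\phi\|^2-\|V^{1/2}p\|^2\big|\le C\varepsilon\|p\|_{\mathcal A}^2. \tag{4.1}$$

Put $X=(W\phi,\phi)-\|V^{1/2}P\phi\|^2$. For Galerkin coarsening $X=0$. For full weighting $X$ is a sum of variances over the fine nodes,

$$X=\sum_xV_x\big[P(\phi^2)-(P\phi)^2\big](x)\ge0.$$

For a coarse edge $e=\{a,b\}$, let $w_e\le\kappa$ be the largest $V_x$ over the fine nodes whose interpolation uses both $a$ and $b$. Boundary nodes are included with value zero. Each interpolation stencil is connected by edges, has at most four nodes, and has weights at least $q^{-2}$. Hence

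$$X\le C\sum_ew_e(\phi_a-\phi_b)^2,\qquad \sum_ew_e(\phi_a^2+\phi_b^2)\le C(W\phi,\phi).$$

Put $t=\kappa N=h^3/\alpha$. Apply Lemma 4.1 to every coarse row and column with $r=t^{-1/3}$. The second differences in either direction have norm at most $C\|L_H\phi\|\le C\|Lp\|$. Thus

$$X\le Ct^{2/3}\big(\|Lp\|^2+(W\phi,\phi)\big)\le Ct^{2/3}\big(\|p\|_{\mathcal A}^2+X\big).$$

Combine this with (4.1). In both cases $(1-d)\mathcal A\le\mathcal B\le(1+d)\mathcal A$, where $d\to0$ as $C_0\to\infty$. For large $C_0$, (3.1) and Lemma 2.2 give $\Lambda\le2$ and $\xi\le2d\le\rho_0$. Now apply (3.10). The last inequality of the theorem follows from Lemma 2.2 after enlarging $C_0$. ∎

### 4.2. A lower bound for every re-discretization

Fix $i_0\in[N/4,3N/4]$ not divisible by $q$. The *line pattern* is the indicator of $\Gamma=\{(i_0,j):0<j<N\}$.

**Theorem 4.3.** *Let $0<a<1$, and let $h$ be sufficiently small in terms of $a,q,\nu,\omega$. If $h^{4-a}\le\alpha\le h^3$, then for the line pattern and every re-discretization $W$,*

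$$\rho(E)\ge1-C\frac{\alpha}{h^3}-h^{a/15}.$$

The coarse pattern need not be supported near $\Gamma$ or be constant along it. The parameter $\gamma=h^2/(4\sqrt\alpha)$ of [8] tends to zero throughout this range, so the LFA smoothing factors are asymptotically those of the Poisson equation.

*Proof.* Put $s=i-i_0$ and $\psi(i)=i(N-i)/(i_0(N-i_0))$. Let $\chi$ be the unit vector proportional to $\sin(\pi j/N)$. Define the normal difference $\partial p$ and the grid function $\ell$ by

$$\partial p(j)=\tfrac12\big(p(i_0+1,j)-p(i_0-1,j)\big),\qquad (\ell,p)=\sum_j\chi(j)\,\partial p(j).$$

*Step 1: rotation about $\Gamma$ is cheap on the fine grid.* The function $p=s\psi(i)\chi(j)$ satisfies $Vp=0$, $\|Lp\|^2\le C/N$ and $(\ell,p)\ge1/2$. Also, $(\ell,x)^2\le(Lx,x)$ for every $x$. Hence, for every $\kappa$,

$$(\mathcal A^{-1}\ell,\ell)\ge cN,\qquad (L^{-1}\ell,\ell)\le1. \tag{4.2}$$

*Step 2: a stable re-discretization resists rotation.* Suppose $\xi\le1$. Then $\Lambda\le C$ by (3.1). We claim that

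$$\kappa\|\partial p\|^2\le C\|p\|_{\mathcal B}^2\qquad\text{for all }p. \tag{4.3}$$

Our assumptions give $1/N\le\kappa\le1$. By Lemma 2.1, $\|p\|_{\mathcal B}^2$ is therefore uniformly equivalent to $\|Lp\|^2+(WJp,Jp)$. The trace $p_\Gamma(j)=p(i_0,j)$ satisfies

$$\kappa\|p_\Gamma\|^2\le\|p\|_{\mathcal A}^2\le C\|p\|_{\mathcal B}^2. \tag{4.4}$$

We convert the slope of $p$ into a trace by dividing by $s$. Put $\tilde p=p-\psi(i)p_\Gamma(j)$, and define

$$\varphi=\tilde p/s\quad\text{off }\Gamma,\qquad \varphi=\partial\tilde p\quad\text{on }\Gamma.$$

This function vanishes on the boundary. Every coarse node has $|s|\ge1$, the matrix $W$ is diagonal with entries in $[0,\kappa]$, and $\sum_{s\ne0}s^{-2}<\infty$. Consequently,

$$(WJ\varphi,J\varphi)\le2(WJp,Jp)+C\kappa\|p_\Gamma\|^2\le C\|p\|_{\mathcal B}^2.$$

Write $L=T_1+T_2$, where $T_1$ and $T_2$ act in $i$ and $j$. The same summability gives

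$$\|T_2\varphi\|\le C\big(\|T_2p\|+\|(T_2p)_\Gamma\|\big)\le C\|Lp\|.$$

For $T_1$, fix a row, index it by $s$, and put $b_s=\tilde p_{s+1}-2\tilde p_s+\tilde p_{s-1}$. Since $\tilde p_0=0$,

$$\varphi_1-\varphi_0=\varphi_0-\varphi_{-1}=\frac{b_0}2,\qquad \varphi_{s+1}-\varphi_s=\frac1{s(s+1)}\sum_{k=1}^skb_k\quad(s\ge1).$$

A symmetric formula holds for negative $s$. Hardy's inequality, $\sum_{s\ge1}\big(s^{-1}\sum_{k=1}^s|b_k|\big)^2\le4\sum_{k\ge1}b_k^2$, bounds these first differences, and hence the second differences. Thus

$$\|T_1\varphi\|\le C\|T_1\tilde p\|\le C\big(\|Lp\|+N^{-3/2}\|p_\Gamma\|\big)\le C\|p\|_{\mathcal B}.$$

We have shown that $\|\varphi\|_{\mathcal B}\le C\|p\|_{\mathcal B}$. Now $\partial p=\varphi_\Gamma+(\partial\psi)p_\Gamma$ and $|\partial\psi|\le C$. Applying (4.4) to $\varphi$ and to $p$ proves (4.3).

*Step 3: conclusion.* By (4.3), $(\mathcal B^{-1}\ell,\ell)\le C/\kappa$. Together with (3.2) and (4.2), this yields

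$$\xi\ge1-\frac{C}{\kappa N}=1-C\frac{\alpha}{h^3}.$$

This bound is trivial when $\xi>1$, so it holds for every re-discretization.

Recall that $\kappa\le h^a$. If $\Lambda\le\log^3N$, the error term in (3.11) is at most $h^{a/15}$ for small $h$. If $\Lambda>\log^3N$, then for small $h$, (3.1) and (3.12) give

$$\rho(E)\ge\Lambda\big(c-C(\log N)^{-1/2}-Ch^{a/2}\log N\big)\ge1.\qquad∎$$

### 4.3. Very small regularization parameters

Theorem 3.4 gives no information when $\kappa$ is large. In that regime we use a finite-rank argument.

**Lemma 4.4.** *Consider a sequence of problems with $W\ge RVP$. Restrict each to a fine and a coarse subspace that are respected by $L,Q,V,L_H,W,P,R$. Suppose that $V$ and $W$ have uniformly bounded rank on these subspaces, and that the fine subspace contains $\ell$ with*

$$(L^{-1}\ell,\ell)\le C,\qquad \frac{1+(\mathcal A_H^{-1}R\ell,R\ell)}{(\mathcal A^{-1}\ell,\ell)}\to0.$$

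*Then $\liminf\rho(E)\ge1$.*

*Proof.* We work in the norm $M$. Since $W\ge RVP$, we have $\|P\phi\|_{\mathcal A}\le C\|\phi\|_H$. By (3.5), the coarse-grid correction is then bounded uniformly in $\kappa$. So is $S$, by Lemma 3.1.

Take $p=\mathcal A^{-1}\ell$ and $v=(-Lp,p)$, so that $z=0$ and $M(v)^2=(\mathcal A^{-1}\ell,\ell)$. By (3.4), relaxation changes $v$ by at most $C$. By (3.5), the coarse-grid correction changes $v$ by at most $C(\mathcal A_H^{-1}R\ell,R\ell)^{1/2}$. Telescoping gives

$$M(v-E^nv)=o(M(v))\qquad\text{for each fixed }n. \tag{4.5}$$

Fix $n$ so that the factor in (3.15) is at most $1/4$. Consider the initial errors for which, during $n$ cycles of $E_0$, every iterate has $Vp=0$ and every coarse solution has $Ww=0$. Here we include the initial, intermediate and final iterates. These errors form a subspace of bounded codimension. On it, each step of $E$ agrees with that of $E_0$, and $M=M_0$ at all iterates. Projecting orthogonally onto this subspace and its complement, we obtain

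$$E^n=Y+X,\qquad \|Y\|\le\tfrac14,$$

where the norm and the rank of $X$ are uniformly bounded.

For $|\zeta|<2$ define

$$f(\zeta)=\det\big(I-\zeta(I-\zeta Y)^{-1}X\big)=\frac{\det(I-\zeta E^n)}{\det(I-\zeta Y)}.$$

The matrix in the first determinant is uniformly bounded, and at most $2\operatorname{rank}X$ of its singular values differ from 1. Hence the analytic functions $f$ are uniformly bounded, $f(0)=1$, and $f(1)\to0$ by (4.5). By the theorems of Montel and Hurwitz, every subsequence has a further subsequence along which a zero of $f$ tends to 1. The reciprocal of this zero is an eigenvalue of $E^n$. ∎

**Theorem 4.5.** *Let $h\to0$. Then $\liminf\rho(E)\ge1$ in each of the following cases.*

*(i) The pattern is the line pattern, $W$ is given by full weighting, and $\alpha/h^3\to0$.*

*(ii) The grid is periodic, the pattern is the indicator of $\Gamma'=\{i-j\equiv1\bmod N\}$, $W=RVP$, and $\alpha/h^4\to0$.*

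*Proof.* (i) Use the fine functions spanned, in $j$, by $\sin(\pi kj/N)$ with $k\equiv\pm1\bmod 2N/q$, and the corresponding coarse functions. On these subspaces $V$ has rank at most $q+1$ and $W$ has rank 2. Take $\ell$ from (4.2). The value $(\ell,P\phi)$ involves only the two coarse lines adjacent to $\Gamma$, where $W\ge\kappa/q^2$. Hence $(\mathcal A_H^{-1}R\ell,R\ell)\le C/\kappa$. The ratio in Lemma 4.4 is at most $C(h+\alpha/h^3)$, which tends to zero.

(ii) Since $V\ne0$, the periodic matrices $A$, $B$ and $A_H$ are invertible. Let $\theta$ be the least multiple of $2\pi q/N$ with $\theta\ge\kappa^{-1/2}$. Then $\theta\to0$ and $\theta\kappa\to\infty$. On both grids use the functions with

$$\phi(i+q,j+q)=e^{\mathrm i\theta}\phi(i,j).$$

On these subspaces $V$ and $W$ have rank at most $q$, the operators $L$ and $L_H$ are invertible, and Lemma 2.1 holds by Appendix A. The proofs of $\rho_0\le1-c$, Lemma 3.1, (3.15) and Lemma 4.4 therefore apply unchanged.

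Put $s=i-j-1$, represented in $(-N/2,N/2]$, and

$$\ell=N^{-1/2}e^{\mathrm i\theta j/q}\big(\mathbb 1_{s=1}-\mathbb 1_{s=-1}\big).$$

As before, $(L^{-1}\ell,\ell)\le C$. The function $p=N^{-1/2}e^{\mathrm i\theta j/q}s(1-\theta^2s^2)_+^2$ vanishes on $\Gamma'$, and $|(\ell,p)|\ge1$ for small $\theta$. Moreover, $Lp$ has size $O(\theta N^{-1/2})$ and is supported on $O(N/\theta)$ nodes. Hence $(\mathcal A^{-1}\ell,\ell)\ge c/\theta$.

For a coarse $\phi$, put $a_k=\phi(kq,kq)$ and $b_k=\phi(kq+q,kq)$. The values of $qP\phi$ at the nodes $(kq+1,kq)$ and $(kq+q,kq+q-1)$ of $\Gamma'$ are

$$(q-1)a_k+b_k\qquad\text{and}\qquad (q-1)e^{\mathrm i\theta}a_k+b_k.$$

Solving for $a_k$ and $b_k$ gives $\|a\|+\|b\|\le C\theta^{-1}\kappa^{-1/2}\|\phi\|_H$.

Each difference $P\phi(j+2,j)-P\phi(j,j)$ is a bounded combination of nearby horizontal coarse differences. Each of these equals a nearby $b_k-a_k$, up to a bounded number of pure and mixed second differences. By Parseval's identity, those second differences have norm at most $C\|L_H\phi\|$. Therefore

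$$|(\ell,P\phi)|\le C\big(1+\theta^{-1}\kappa^{-1/2}\big)\|\phi\|_H.$$

The ratio in Lemma 4.4 is at most $C(\theta+(\theta\kappa)^{-1})$, which tends to zero. ∎

## 5. Examples

### 5.1. Example 1: a bang-bang control

The line pattern occurs at the solution of a discrete problem with uniformly bounded data. In the unscaled variables of (1.1), take $\beta=0$, $u_1=-u_0=1$ and $f=0$. Define on the grid

$$\bar p=(x_1-i_0h)\sin\pi x_1\sin\pi x_2,\qquad \bar u=\operatorname{sign}\bar p,\qquad \bar y=(-\Delta_h)^{-1}\bar u,\qquad g=\bar y-\Delta_h\bar p.$$

We have $\bar p=0$ on $\Gamma$ and $|\bar p|\ge ch^2$ at all other interior nodes. For $\alpha\le h^3$ and small $h$, the control $\bar u$ is thus the projection of $\bar p/\alpha$ onto $[-1,1]$. Hence $(\bar y,\bar p)$ solves the discrete optimality system. The Jacobian has the line pattern throughout a neighborhood of this solution.

### 5.2. Example 2: full weighting at the threshold

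Let $q=2$, $N\equiv2\bmod4$, $i_0=N/2$ and $\alpha=h^3/t$, with $t>0$ fixed. Since $W\ge RVP$, (4.1) gives $\Lambda\le2$ for small $h$. For $p=\sin2\pi x_1\sin\pi x_2$ we have $Vp=0$ and

$$\|p\|_{\mathcal A}^2\sim\tfrac{25}{4}\pi^4h^2,\qquad (Up,p)\sim2\pi^2th^2.$$

Take $\ell=\mathcal Bp$. Then $(\mathcal B^{-1}\ell,\ell)=\|p\|_{\mathcal B}^2$ and $(\mathcal A^{-1}\ell,\ell)\ge\|p\|_{\mathcal B}^4/\|p\|_{\mathcal A}^2$. The function $Up$ is odd about $\Gamma$, is supported within two nodes of it, and has size $O(th^2)$. Hence $(L^{-1}\ell,\ell)=o(h^2)$. By (3.2) and (3.11),

$$\liminf_{h\to0}\rho(E)\ge\frac{t}{t+25\pi^2/8}.$$

For $\alpha=h^3/100$ this exceeds $0.76$, for both schemes and every fixed $\nu$. The BSR smoothing bound in [8] is $3^{-\nu}$.

### 5.3. Example 3: injection

For the line pattern, injection gives $W=0$. Testing with $\sin\pi x_1\sin\pi x_2$ shows that $\Lambda\ge ch/\alpha$. Fix $a>0$ and let $h^{4-a}\le\alpha\le h^{1+a}$. For small $h$, (3.1) and (3.12) give $\rho(E)\ge ch/\alpha$. This choice therefore diverges well above the threshold $h^3$.

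## 6. Conclusions

For two-grid methods with CJR or exact BSR and fixed parameters, $\alpha\ge Ch^3$ is the optimal order of condition under which a re-discretization converges uniformly for all active sets. Full weighting attains this order. Replacing one coarse block by $RVP$ improves the condition to $\alpha\ge Ch^4$.

The failure of Galerkin coarsening below $h^4$ is proved here only for periodic grids, whereas Theorem 4.2 is proved for Dirichlet grids. The results do not cover inexact BSR, Krylov acceleration, operator-dependent interpolation, or V- and W-cycles. In a multilevel cycle the ratio $H^3/\alpha$ grows by $q^3$ per level, and the effect of the levels where it is large remains to be determined.

## Appendix A. Proof of Lemma 2.1

In one dimension, let $P_1,R_1,J_1$ be the transfer operators. Let $T$ be the stencil $[-1\ \ 2\ \ {-1}]$, and let $T_H$ be $q^{-2}$ times this stencil on the coarse grid. Extend Dirichlet functions by odd reflection. Jensen's inequality gives $\|P_1\|\le1$, and summation by parts gives $R_1T=T_HJ_1$. Hence

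$$RLP=T_H\otimes R_1P_1+R_1P_1\otimes T_H\le L_H,$$

which implies $0\le G\le L^{-1}$.

The operators $I-P_1R_1$ and $R_1-J_1$ have bounded stencils and annihilate affine sequences. Each is therefore of the form $XT$ with $\|X\|\le C$. In the same way, $I-R_1P_1$ is a bounded operator times $T_H$. The operators $T\otimes I$ and $I\otimes T$ commute with $L$ and lie between $0$ and $L$, and likewise on the coarse grid. This bounds $(I-PR)L^{-1}$, $(R-J)L^{-1}$ and $(I-RP)L_H^{-1}$. It also bounds $Z$, because

$$L_HZL=L_HR-RL=T_H(R_1-J_1)\otimes R_1+R_1\otimes T_H(R_1-J_1).$$

The remaining bounds follow from

$$G=(I-PR)L^{-1}+PZ,\qquad LPL_H^{-1}=P-LZ^*,\qquad L_HRL^{-1}=R+L_HZ.$$

The same argument applies on a periodic grid to functions of mean zero. ∎
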